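# The Critical Rate for Quantization of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A simple way to store a trained neural network is to pass all of its weights through one scalar quantizer. We determine how many cells this quantizer needs in order to leave the network function essentially unchanged. For two-layer networks with $N$ neurons and analytic activations, under nondegeneracy conditions, there is a sharp threshold at $K_c=\frac34J(N/\log N)^{1/3}$. Here $J$ is the integral of the cube root of a Fisher information that measures dependence among the weights of a neuron. Slightly below $K_c$, every quantizer has mean squared error at least a fixed negative power of $N$. Slightly above it, the error falls to $\exp(-N^\delta)$, and the quantizer can be designed without knowing the activation or the inputs. For sufficiently expressive networks, we also find the exact asymptotic distortion of the best quantizer far below the threshold.**

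***Index Terms*—neural network; quantization theory; Fisher information; phase transition**

## I. Introduction

Inference on a small device usually requires that each weight of a network be stored in a few bits. The simplest arrangement uses the same $K$-cell scalar quantizer on every edge, so that one lookup table serves the whole network. The relevant distortion is the mean squared error (MSE) of the network output.

Chatterjee and Varshney [1] posed the problem of finding the best such quantizer for a specific large network. By linearizing the network and passing to a continuum of weights, they found that rounding errors on different edges cancel, leaving an output error of order $K^{-2}$. They optimized the point density under a separability condition and gave a heuristic otherwise. Their analysis leaves open what an arbitrary quantizer can achieve, and how the answer depends on the size of the network.

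Rigorous high-rate results for functional quantization [2] and for matrix multiplication [3] concern errors that add incoherently, giving MSE of order $K^{-2}$. In practice, shared codebooks are tuned by retraining [4] or by Hessian-weighted clustering [5]. Guarantees are known for schemes that make a separate, data-dependent rounding decision for each weight [6], [7], and for schemes that remove and reweight neurons while matching moments [8]. None of these gives the limits of a shared quantizer.

Here we find those limits for wide two-layer networks, without linearizing and with a converse covering every quantizer fitted to the realized weights. Quantization becomes essentially lossless at

$$\tfrac13\log_2(N/\log N)+\log_2(3J/4)+o(1)$$

bits per weight. This rate does not depend on the activation or the input distribution. Sec. II states the result and Sec. III constructs the quantizer. Sec. IV proves the converse and an exact $K^{-4}$ law in the large-network regime of [1].

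Several ingredients are classical. Lemma 1 is a form of Sheppard's correction [9], and Lemma 4(b) is a form of the Panter–Dite bound [10]. Point densities governed by score functions arise in quantization for detection [11], [12]. The use of atypical short runs goes back to Erdős and Rényi [13]. We select such runs by rejection sampling, as in channel simulation [14], and bound them by scale-dependent counting, as in multiscale testing [15]. The passage from moments to network outputs is as in [8], and the last step of the construction uses a theorem of Kane [16].

## II. Weight Quantization for a Wide Network

Fix $d\ge2$ and let $\Omega=[0,1]^d$. Consider the network

$$\Phi(x)=\frac1N\sum_{i=1}^N\varphi(x,\theta^i),$$

whose weight vectors $\theta^1,\theta^2,\ldots$ are independent with density $p$ on $\Omega$. Corollary 1 will cover trained networks, whose neurons are dependent.

A *$K$-cell quantizer* is a map $Q:[0,1]\to[0,1]$ that is constant on each of at most $K$ intervals partitioning $[0,1]$. We count intervals because a map with unrestricted cells could encode any weight-by-weight assignment. The quantizer acts coordinatewise, and $\Phi_Q$ denotes the network with weights $Q\theta^i$. Define

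$$D_Q=\mathbb E_X\big(\Phi_Q(X)-\Phi(X)\big)^2,\qquad D(K)=\inf_QD_Q .$$

The infimum is taken after the weights are drawn.

Write $\theta^{j\to a}$ for $\theta$ with coordinate $j$ replaced by $a$. For a family $u=(u_1,\ldots,u_d)$ of functions on $\Omega$, put

$$[u](w)=\sum_{j=1}^d\int (u_jp)(\theta^{j\to w})\,d\theta_{-j}.$$

For example, $[\partial^2F]$ corresponds to $u_j=\partial_j^2F$, and $q=[1]$ is the sum of the marginal densities of $p$.

The *context* of a weight is its position $j$ together with the other weights $\theta_{-j}$ of its neuron. Given that the weight equals $w$, its context has density $\pi_w=p(\theta^{j\to w})/q(w)$. The score of this family is $S_j=-\partial_j\iota$, where

$$\iota(\theta)=\sum_j\log q(\theta_j)-\log p(\theta).$$

Thus $[S]=0$, and $I=[S^2]$ is $q$ times the Fisher information of $\pi_w$. Define

$$J=\int_0^1I(w)^{1/3}dw,\qquad K_c=\frac34J\Big(\frac N{\log N}\Big)^{1/3}.$$

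*Assumption 1:* The density $p$ is positive and real-analytic on $\Omega$.

*Assumption 2:* $I>0$ on $[0,1]$, and $\pi_w\ne\pi_a$ whenever $w\ne a$.

*Assumption 3:* The input $X$ takes values in $\Omega$ and has a density bounded away from zero. The neuron is $\varphi(x,\theta)=\sigma(\theta\cdot x)$, where $\sigma$ is real-analytic on $[0,d]$ and $|\sigma^{(n)}(0)|/n!\ge c^n$ for some $c>0$ and all $n\ge1$.

Logarithms are natural, $c$ and $C$ are positive constants independent of $N$ and $K$, and "w.h.p." means with probability tending to one.

*Theorem 1:* Under Assumptions 1–3 there is an $A<\infty$, and for every $\eta\in(0,1)$ there is a $\delta>0$, such that w.h.p.

$$D(\lfloor(1-\eta)K_c\rfloor)\ge N^{-A},\qquad D(\lceil(1+\eta)K_c\rceil)\le e^{-N^\delta}.$$

The constant has an intuitive explanation. An ordinary quantizer with $k$ cells weakens the dependence between weights and their contexts, and raises $\sum_i\iota(\theta^i)$ by at least about $NJ^3/(24k^2)$. A very narrow extra cell, placed at the best of about $N^{2/3}$ positions, can lower this sum by $\frac23\log N$. The cheapest balance uses $2K_c/3$ ordinary cells and $K_c/3$ narrow ones.

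*Example 1:* The density $p\propto e^{\theta_1\theta_2}$ on $[0,1]^2$ satisfies Assumptions 1 and 2, since $\pi_w$ is an exponential family with parameter $w$. The activation $\sqrt{u+b}$ satisfies Assumption 3 for every $b>0$. So does $\tanh(u+b)$ for almost every $b$. Indeed, if $b+i\pi/2=Re^{i\vartheta}$, its $n$th Taylor coefficient is $\pm2R^{-n-1}\cos((n+1)\vartheta)$ plus exponentially smaller terms. For almost every $b$, no coefficient vanishes and, by Borel–Cantelli, the cosine eventually exceeds $n^{-2}$ in magnitude.

Now let $\|\cdot\|_{\rm tr}$ be the $L^2$ norm of a training distribution on $\Omega$, and let $y$ be a square-integrable target. Noisy gradient flow, reflected at the boundary, has stationary density proportional to $\exp(-\gamma N\|\Phi-y\|_{\rm tr}^2)$ for some $\gamma>0$. Let $p$ solve

$$p(\theta)\propto\exp\big(-2\gamma\langle\Phi_p-y,\varphi(\cdot,\theta)\rangle_{\rm tr}\big),\qquad\Phi_p=\int\varphi(\cdot,\theta)p(\theta)\,d\theta .$$

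Under Assumption 3, a solution exists by Schauder's theorem and satisfies Assumption 1.

*Corollary 1:* If this $p$ satisfies Assumption 2, then Theorem 1 also holds for weights drawn from the stationary distribution.

*Proof:* We use the comparison underlying [17]. Expanding the square shows that the stationary law has density proportional to $\exp(-\gamma N\|\Phi-\Phi_p\|_{\rm tr}^2)$ relative to $p^{\otimes N}$. By Jensen's inequality, the normalizing constant is at least $e^{-C}$. The relative density is therefore bounded, so events that hold w.h.p. continue to do so. ∎

In the proofs, $\Delta(w)=Q(w)-w$, and $\|\Delta\|$ is its $L^2[0,1]$ norm. For a test function $F$, put

$$Z_F(Q)=\sum_{i=1}^N\big(F(Q\theta^i)-F(\theta^i)\big),\qquad M_F(Q)=\int\big(F(Q\theta)-F(\theta)\big)p(\theta)\,d\theta,$$

and $Y_F=Z_F-NM_F$. Differentiating an expectation under $\pi_w$ gives

$$q\,\big([\partial F]/q\big)'=[\partial^2F]+[S\partial F].\tag{1}$$

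## III. Weight Quantization Above the Critical Rate

This section uses only Assumption 1. Call $Q$ *exact to degree $r$* if $Z_P(Q)=0$ for every polynomial $P$ of degree at most $r$. Suppose that $\varphi(x,\cdot)$ is holomorphic and bounded on a fixed complex neighborhood of $\Omega$, uniformly in $x$. Polynomial approximation then shows that exactness implies

$$\sup_x|\Phi_Q(x)-\Phi(x)|\le Ce^{-cr}.\tag{2}$$

This allows biases and output weights to be among the coordinates of $\theta$.

We first compute the bias of an ordinary quantizer. Let

$$\mathcal LF=\tfrac12[\partial^2F]+[S\partial F].$$

*Lemma 1:* Let $\lambda$ be a smooth positive probability density on $[0,1]$. Let $Q$ have $k$ cells, with thresholds within $\omega/k$ of the $i/k$ quantiles of $\lambda$, where $\omega=o(1)$. Let its levels be the $q$-centroids of its cells. Then

$$M_F(Q)=-\frac1{12k^2}\Big(\int\frac{\mathcal LF}{\lambda^2}+O(\omega+1/k)\|F\|_{C^3}\Big).$$

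*Proof:* Take $\|F\|_{C^3}\le1$ and expand $F$ to second order, with remainder $O(k^{-3})$. On each cell $\int\Delta q=0$, so $\int u\Delta=O(k^{-2})\|u\|_{C^1}$ for every $u$. Hence the mixed second derivatives contribute $O(k^{-3})$.

Expanding $g=[\partial F]/q$ about each centroid shows that the linear term is $-\int qg'\Delta^2+O(k^{-3})$. The remaining term is $\frac12\int[\partial^2F]\Delta^2$. By (1), the total is $-\int\Delta^2\mathcal LF+O(k^{-3})$. Finally, the average of $\Delta^2$ over the cell containing $w$ is $(1+O(\omega+1/k))/(12k^2\lambda(w)^2)$. ∎

For $r\ge2$, let $V$ be the space of polynomials of degree at most $r$ with $p$-mean zero. Let $\mathbf P$ be the vector formed by an orthonormal basis of $V\subset L^2(p)$. We have $\dim V\le r^C$, and Markov's polynomial inequality gives

$$\|P\|_{C^3}\le r^C\|P\|_{L^1(p)}\qquad(\deg P\le r).\tag{3}$$

The exponent $1/3$ can already be reached by tuning the levels of a uniform quantizer.

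*Proposition 1:* Let $0<\eta<1/6$ and $K=2\lceil N^{1/3+\eta}\rceil$. For some $\delta>0$, w.h.p. there is a quantizer with $K$ equal cells, each containing its own level, that is exact to degree $N^\delta$.

*Proof:* Let $r=\lfloor N^\delta\rfloor$ with $\delta$ small, and let $\lesssim$ hide factors $(r\log N)^C$. Start from the centroid quantizer $Q_0$, and put $b=Z_{\mathbf P}(Q_0)$. By Lemma 1 and Chebyshev's inequality, w.h.p. $|b|\le\bar b$ for a deterministic $\bar b$ with $N/K^2\le\bar b\lesssim N/K^2$.

Let $\chi_l$ equal $1$ on cell $2l$, $-1$ on cell $2l-1$, and $0$ elsewhere. Put

$$G_l=\sum_{i,j}\chi_l(\theta^i_j)\,\partial_j\mathbf P(\theta^i),\qquad\Sigma=\sum_lG_lG_l^{\mathsf T}.$$

Since $|\mathbb EG_l|\lesssim N/K^2\le\sqrt{N/K}$, Bernstein's inequality gives $\max_l|G_l|\lesssim\sqrt{N/K}$, both w.h.p. and in $L^2$. For a unit vector $P\in V$, the Poincaré inequality gives

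$$\sum_l\operatorname{Var}\Big(\sum_j\chi_l(\theta_j)\partial_jP\Big)=\mathbb E|\nabla P|^2+O(r^C/K)\ge c.$$

Thus the eigenvalues of $\mathbb E\Sigma$ are at least $cN$. Resampling one neuron changes at most $2d$ of the $G_l$, each by $\lesssim1$. By the Efron–Stein inequality, the entries of $\Sigma$ have variance $\lesssim N^2/K$. Hence $\|\Sigma^{-1}\|\le C/N$ w.h.p.

For $|z|\le2\bar b$, put $s_l=G_l^{\mathsf T}\Sigma^{-1}z$. Then $|s_l|\lesssim N^{-3\eta/2}/K$, so the levels of $Q_z=Q_0+\sum_ls_l\chi_l$ stay in their cells. Taylor's formula gives

$$Z_{\mathbf P}(Q_z)=b+z+E(z),\qquad |E(z)|\lesssim N^{1-3\eta/2}/K^2.$$

For small $\delta$ we have $|E|\le\bar b$. Brouwer's theorem then gives a fixed point of $z\mapsto-b-E(z)$, and the corresponding $Q_z$ is exact. ∎

Reaching the sharp constant requires narrow cells.

*Theorem 2:* For every $\kappa>3J/4$ there is a $\delta>0$ such that, w.h.p., some quantizer with at most $\kappa(N/\log N)^{1/3}$ cells is exact to degree $N^\delta$.

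*Proof:* Choose $J_1$, $\kappa_1$ and a smooth positive probability density $\lambda$ with

$$I\le(J_1\lambda)^3,\qquad 3J_1/4<\kappa_1<\kappa .$$

One can take $\lambda\propto(I+c)^{1/3}$ with $c$ small. Put

$$k=\Big\lfloor\tfrac23\kappa_1(N/\log N)^{1/3}\Big\rfloor,\qquad\beta=\tfrac23\big(3J_1/(4\kappa_1)\big)^3<\tfrac23 .$$

Fix $\beta'\in(\beta,2/3)$ and $\zeta>0$ such that $c_0=\zeta(\beta'-(1+\zeta)\beta)/2$ is positive. Fix

$$0<\alpha<\min\{c_0/4,\ (2/3-\beta')/6,\ 1/20\},$$

and let $\varepsilon=N^{-\alpha}$ and $L=\varepsilon^{-2}\log N$. Note that $N/k^2\asymp k\log N$. Let $Q_0$ be the quantizer of Lemma 1 with $\omega=0$.

*Step 1: Candidate cells.* At each even-numbered threshold $t\in[\varepsilon,1-\varepsilon]$ of $Q_0$, place a *window* $[t,t+\varepsilon^2/k)$. Give successive windows alternating signs $s_t=\pm1$. Pack each window with disjoint *slots* of length

$$\ell_t=\frac1{6k^3\varepsilon^2\lambda(t)^3}\asymp\frac LN .$$

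Each window has of order $\varepsilon^4k^2$ slots, and hence at least $N^{\beta'+\alpha}$.

Let $N'$ be an independent Poisson variable with mean $N_0=N-N^{3/5}$, so that $N'\le N$ w.h.p. Call a neuron *simple* if it is among the first $N'$ and exactly one of its weights lies in a window. Below, $j$ denotes the position of that weight. The simple neurons with that weight in a given slot form a Poisson process, whose intensity $\nu$ is $N_0p$ restricted to a region of $\Omega$. Different slots have disjoint regions, so their processes are independent.

*Step 2: Selection.* For a slot in window $t$, let $y=s_t\varepsilon S_j$. Let $\tilde{\mathbb P}$ be the Poisson law with intensity $e^y\nu$, and let $\Lambda$ be its likelihood ratio with respect to the true law. Our choices give

$$\tfrac12\int y^2d\nu\le(1+o(1))\frac{NJ_1^3}{12k^3}=(\beta+o(1))\log N .$$

Consequently,

$$\tilde{\mathbb E}\Lambda^\zeta=\exp\int\big(e^{(1+\zeta)y}-e^y-\zeta(e^y-1)\big)d\nu\le N^{\zeta(1+\zeta)\beta+o(1)},$$

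and so $\tilde{\mathbb P}(\Lambda>N^{\beta'})\le N^{-c_0}$.

Given its process, accept each slot independently with probability $N^{-\beta'}\Lambda\,\mathbf 1\{\Lambda\le N^{\beta'}\}$. In each window select the first accepted slot, or the first slot if none is accepted. A slot is accepted with probability at least $N^{-\beta'}/2$, so the latter case has probability at most $\exp(-N^\alpha/2)$. Otherwise the selected process has law $\tilde{\mathbb P}$ conditioned on $\Lambda\le N^{\beta'}$. Selections in different windows are independent.

Form $Q_1$ by moving each threshold $t$ to the left end of its selected slot and recomputing the centroids. Form $Q_2$ from $Q_1$ by giving that slot the level $t+s_t\varepsilon$. Each slot costs one extra cell, so $Q_2$ has at most $3k/2$ cells.

*Step 3: Cancellation.* We claim that for each $F$ with $\|F\|_{C^3}\le1$,

$$\mathbb E\big[|Z_F(Q_2)|\,\mathbf 1\{N'\le N\}\big]\le C\varepsilon k\log N,\tag{4}$$

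with $C$ independent of $F$. Call a term *negligible* if it obeys this bound.

There are at most $N^k$ possibilities for $Q_1$. Each satisfies $\|Q_1-Q_0\|_\infty\le C/k$ and $\|Q_1-Q_0\|^2\le C\varepsilon^2/k^2$. Bernstein's inequality and a union bound give

$$\mathbb E\max_{Q_1}|Y_F(Q_1)-Y_F(Q_0)|\le C\Big(\sqrt{N\varepsilon^2k^{-2}\cdot k\log N}+\log N\Big).$$

Also $\mathbb E|Y_F(Q_0)|\le C\sqrt N/k$. Both terms are negligible. By Lemma 1 with $\omega=\varepsilon^2$,

$$Z_F(Q_1)=-\frac N{12k^2}\int\frac{\mathcal LF}{\lambda^2}+\text{negligible}.\tag{5}$$

Only neurons with a weight in a selected slot contribute to $Z_F(Q_2)-Z_F(Q_1)$, and each contributes $O(\varepsilon)$. The selection does not use neurons that have two weights in windows or that have index above $N'$. The expected number of these in selected slots is $O(kL\varepsilon^2+kLN^{-2/5})$, so their contribution is negligible.

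Since $1/k\le\varepsilon^3$, a simple neuron in a selected slot contributes

$$s_t\varepsilon\,\partial_jF+\tfrac12\varepsilon^2\partial_j^2F+O(\varepsilon^3).$$

The remainders are negligible because $L\varepsilon^3=\varepsilon\log N$. Let $X_t$ be the sum of the first two terms over the simple neurons in the selected slot of window $t$. The $X_t$ are independent, with second moments $O(L^2\varepsilon^2)$. Their sum thus fluctuates by $O(\sqrt kL\varepsilon)$, which is negligible.

By Cauchy–Schwarz, conditioning on $\Lambda\le N^{\beta'}$ changes the mean of $X_t$ by $O(L\varepsilon N^{-c_0/2})=O(L\varepsilon^3)$. The windows have total length at most $\varepsilon^2$. Integrating against $e^y\nu$ therefore yields

$$\mathbb EX_t=N\ell_t\big(s_t\varepsilon[\partial F](t)+\varepsilon^2\mathcal LF(t)\big)+O(L\varepsilon^3).$$

The first terms alternate in sign and sum to $O(L\varepsilon)$, because $[\partial F]/\lambda^3$ has bounded variation. The windows occur with density $k\lambda/2$, so the second terms sum to

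$$\frac N{12k^2}\Big(\int\frac{\mathcal LF}{\lambda^2}+O(\varepsilon)\Big).$$

This cancels the main term of (5) and proves (4).

*Step 4: Exactness.* Let $n=\lceil k/\log N\rceil$ and $r=\lfloor N^\delta\rfloor$. Define the linear functional

$$U(P)=\frac1n\Big(\sum_{i\le n}P(Q_2\theta^i)-Z_P(Q_2)\Big),\qquad U(1)=1 .$$

By (3), (4) and $\|Q_2-\mathrm{id}\|_\infty\le2\varepsilon$, the expectation of $|U(\mathbf P)|$ on the event $N'\le N$ is at most $r^C\varepsilon\log^2N$. For small $\delta$, the polynomial $h=U(\mathbf P)\cdot\mathbf P$ therefore satisfies $\|h\|_\infty\le1/2$ w.h.p. On polynomials of degree at most $r$, the functional $U$ is then integration against the probability density $(1+h)p$.

We apply Kane's theorem [16, Thm. 4]. Let $V_0\ne\{0\}$ be a finite-dimensional space of bounded continuous functions on a path-connected space, all with mean zero under a Borel probability measure. Let $\Theta=\sup_{P\in V_0\setminus\{0\}}\sup P/|\inf P|$. The theorem states that for every integer $n>(\dim V_0-1)(\Theta+1)$, there are $n$ points over which every $P\in V_0$ sums to zero.

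Take $V_0$ to be the polynomials of degree at most $r$ with $U(P)=0$. Such a polynomial has $\int|P|(1+h)p\le2|\inf P|$, so (3) gives $\Theta\le r^C$. For small $\delta$ we obtain $z^1,\ldots,z^n\in\Omega$ with $\sum_iP(z^i)=nU(P)$ whenever $\deg P\le r$.

All weights are almost surely distinct. Modify $Q_2$ by isolating each weight $\theta^i_j$ with $i\le n$ in its own interval, with level $z^i_j$. By the definition of $U$, the resulting quantizer is exact to degree $r$. It has at most $3k/2+2dn\le\kappa(N/\log N)^{1/3}$ cells. ∎

Together with (2), Theorem 2 proves the upper bound in Theorem 1. Rounding each level to $\lceil N^\delta\rceil$ bits preserves a bound of the same form. For small $\delta$, the table of levels thus occupies $o(N)$ bits.

## IV. Weight Quantization Below the Critical Rate

Throughout this section Assumptions 1 and 2 hold, and $K=K(N)\to\infty$ with $K=O(K_c)$. Every $K$-cell quantizer has $\|\Delta\|^2\ge1/(12K^2)$, and hence

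$$K\log N=O(N\|\Delta\|^2).\tag{6}$$

We first bound the sampling fluctuations of all quantizers at once.

*Lemma 2:* Let $F$ be Lipschitz. There is a $C$ such that, for each fixed $t>0$, almost surely for all large $N$,

$$|Y_F(Q)-Y_F(Q')|\le C\big(t^{-1}K\log N+te^{Ct}N\|Q-Q'\|^2\big).$$

This holds simultaneously for all maps $Q,Q':[0,1]\to[0,1]$ that are constant or the identity on each piece of a partition into at most $3K$ intervals.

*Proof:* For a fixed pair, the difference is a sum of bounded independent centered terms. Its moment generating function at $\pm t$ is at most $\exp(Ct^2e^{Ct}N\|Q-Q'\|^2)$. Apply the Chernoff bound to the at most $N^{CK}$ pairs whose endpoints and levels are multiples of $N^{-5}$. The total failure probability can be made at most $N^{-2}$.

Except with probability $O(N^{-3})$, no grid interval contains two weights. Rounding an arbitrary pair to the grid then changes $Y_F$ by $O(K)$ and $N\|Q-Q'\|^2$ by $o(1)$. The Borel–Cantelli lemma completes the proof. ∎

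We use Lemma 2 only for countably many $F$ and $t$. Call a sequence of $K$-cell quantizers, indexed by an infinite set of widths $N$, *faithful* if $Z_P(Q)=o(N/K)$ for every polynomial $P$.

Let $T_*$ be the decreasing bijection of $[0,1]$ that preserves the measure $q\,dw$. It is a smooth involution. Call $p$ *symmetric* if its law is invariant when $T_*$ is applied to all coordinates. In that case $\iota\circ T_*=\iota$, so replacing $Q$ by $T_*\circ Q$ does not change $Z_\iota(Q)$.

*Lemma 3:* Almost surely, every faithful sequence has a subsequence along which $\|\Delta\|\to0$ and $\Delta/\|\Delta\|\to0$ weakly in $L^2$. If $p$ is symmetric, it may first be necessary to replace $Q$ by $T_*\circ Q$.

*Proof:* Lemma 2 with $Q'=\mathrm{id}$ and $t$ arbitrarily small gives $Y_P(Q)=o(N)$. Thus $M_P(Q)\to0$ for every polynomial, so the law of $Q\theta$ tends to $p$.

Pass to a subsequence along which the law of $(w,Q(w))$, for $w\sim q/d$, converges to a coupling $\gamma$. Both marginals of $\gamma$ are $q/d$. Let $R=p/\prod_j(q(\theta_j)/d)$. The limiting law of $(\theta,Q\theta)$ is $R(\theta)\gamma^{\otimes d}(d\theta,d\theta')$, and its second marginal is $p$. Therefore

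$$\mathbb E[R(\theta)\mid\theta']=R(\theta')\quad\text{under }\gamma^{\otimes d}.$$

The variables $R(\theta)$ and $R(\theta')$ have the same second moment, so they are equal almost surely. By continuity, they are equal on the whole support.

It follows that $\|\pi_w-\pi_v\|_1=\|\pi_{w'}-\pi_{v'}\|_1$ whenever $(w,w')$ and $(v,v')$ lie in the support of $\gamma$. By Assumption 2, this compact support is the graph of a bijection $T$, which is necessarily continuous. Since $T$ preserves $q\,dw$, it is either the identity or $T_*$, and in the second case $p$ is symmetric. Also $Q\to T$ in $L^2$. Replace $Q$ by $T\circ Q$, so that $\|\Delta\|\to0$.

For a monomial $g$, let $F(\theta)=\sum_jg(T\theta_j)$. The sum $\sum_{i,j}(g-g\circ T)(\theta^i_j)$ has mean zero and is almost surely $O(\sqrt{N\log N})$. Faithfulness of the original sequence thus gives $Z_F(Q)=o(N/K)$. On the other hand, Taylor's formula, Lemma 2 and (6) give

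$$Z_F(Q)/N=\int(g\circ T)'q\,\Delta+O(\|\Delta\|^2).$$

Hence the integral is $o(\|\Delta\|)$. The functions $(g\circ T)'q$ span a dense subspace of $L^2$, which proves weak convergence. ∎

The mean effect of moving a single weight from $w$ to $a$ is described by

$$m_F(w,a)=\sum_j\int\big(F(\theta^{j\to a})-F(\theta^{j\to w})\big)\,p(\theta^{j\to w})\,d\theta_{-j}.$$

We have $m_\iota(w,a)=q(w)\,\mathrm{KL}(\pi_w\|\pi_a)$. Moreover $[\partial\iota]=0$, and (1) gives $[\partial^2\iota]=I$. Assumption 2 and compactness therefore imply $m_\iota(w,a)\ge c(w-a)^2$.

*Lemma 4:* Let $F\in C^3(\Omega)$.

(a) Consider any measurable maps $Q$ of $[0,1]$ into itself. If $s\to0$, $\|\Delta\|=O(s)$ and $\Delta/s\to0$ weakly, then

$$M_F(Q)=\int m_F(w,Q(w))\,dw+o(s^2).$$

(b) Suppose $m_F(w,a)\ge c(w-a)^2$, and put $J_F=\int[\partial^2F]^{1/3}$. Let disjoint intervals $B_1,\ldots,B_k$ have total length $1-o(1)$, let $a_1,\ldots,a_k$ be any levels, and let $\mu\downarrow0$. Then

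$$\sum_l\int_{B_l}m_F(w,a_l)\,dw+k\mu\ge(1-o(1))\,\tfrac32(\mu^2/12)^{1/3}J_F .$$

*Proof:* (a) Write $\Delta_j=\Delta(\theta_j)$. After the single-coordinate changes are subtracted from $F(Q\theta)-F(\theta)$, what remains is

$$\sum_{j<l}\partial_j\partial_lF(\theta)\Delta_j\Delta_l+O\Big(\sum_{j\ne l}\sum_n|\Delta_j\Delta_l\Delta_n|\Big).$$

The error term has mean $O(\|\Delta\|^3)$. The mean of each main term is a quadratic form in $\Delta$ with a bounded kernel. The associated operator is compact, so this mean is $o(s^2)$.

(b) The hypothesis forces $[\partial F]=0$ and $H=[\partial^2F]\ge2c$. Fix a small $\rho_0>0$, and consider an interval $B$ with level $a$. If $\sup_B|w-a|\le\rho_0$, then $\int_Bm_F\ge(1-C\rho_0)H(a)|B|^3/24$. The arithmetic–geometric mean inequality gives

$$\int_Bm_F+\mu\ge(1-C\rho_0)\,\tfrac32(\mu^2/12)^{1/3}\int_BH^{1/3}.$$

Otherwise, use the elementary bound

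$$|B|\sup_B(w-a)^2\le4\int_B(w-a)^2dw.\tag{7}$$

It gives $\int_Bm_F\ge c\rho_0^2|B|/4$, which implies the same inequality for small $\mu$. Sum over the intervals and let $\rho_0\to0$. ∎

*Theorem 3:* Suppose $K/K_c\to\rho\in(0,1)$. Almost surely, every faithful sequence satisfies

$$Z_\iota(Q)\ge\tfrac23\big(1-\rho-o(1)\big)K_c\log N .$$

*Proof:* It suffices to work along a subsequence supplied by Lemma 3. Lemma 4(a), together with Lemma 2 for small $t$, gives

$$Z_\iota(Q)\ge cN\|\Delta\|^2-CK\log N.$$

We may therefore assume $N\|\Delta\|^2\le CK\log N$ for a deterministic $C$. Then $\|\Delta\|\asymp1/K$ and $K\Delta\to0$ weakly. Put $\tau=1/\log N$.

*Step 1: Discretization.* Discard the cells shorter than $1/N$. For each remaining cell $B$ with level $a$, let $h$ be the largest integer power of two not exceeding $\tau|B|$. Let $h'$ be the largest one not exceeding $\tau\sup_B|w-a|$. Shrink $B$ to the largest interval of the form $[u,v)$ with $u,v\in h\mathbb Z$, and round $a$ down to $h'\mathbb Z$.

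Let $Q'$ take the rounded levels on the rounded cells and be the identity elsewhere. Write $\Delta'=Q'-\mathrm{id}$. By (7),

$$N\|Q-Q'\|^2\le C\tau N\|\Delta\|^2+K=O(K).$$

Lemma 2 with $t$ arbitrarily large gives $Y_\iota(Q)-Y_\iota(Q')=o(K\log N)$. Also $|\partial_am_\iota(w,a)|\le C|w-a|$, so Lemma 4(a) and Cauchy–Schwarz give $M_\iota(Q)-M_\iota(Q')=o(K^{-2})$. Thus

$$Z_\iota(Q)=Z_\iota(Q')+o(K\log N).\tag{8}$$

Call a retained cell *long* if $|B|\ge\tau/K$, and *short* otherwise. Suppose there are $k$ long and $s$ short cells, so that $k+s\le K$. The short cells have total length at most $\tau$, and the rounded long cells have total length $1-O(\tau)$. Let $Q''$ agree with $Q'$ on the rounded long cells and be the identity elsewhere.

*Step 2: Counting.* Cells of length at least $x$ round to at most $C\tau^{-2}/x$ different intervals. Given the interval, there are $O(\log N)$ choices of $h'$ and then $O(1/\tau)$ choices of level. Long cells therefore come from a list of size $K(\log N)^C$, and short cells from a list of size $N(\log N)^C$.

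Consequently, there are at most $\exp(CK\log\log N)$ possibilities for $Q''$. For a given $s$, the number of possible pairs $(Q',Q'')$ is at most

$$\exp\big(s\log(N/K)+CK\log\log N\big).\tag{9}$$

We keep only those candidates whose cells are disjoint, whose short cells have total length at most $\tau$, and for which $N\|\Delta'\|^2\le CK\log N$. These form a deterministic family. Put $b=K(\log N)^{3/4}$.

*Step 3: Long cells.* For a fixed candidate, Bernstein's inequality gives

$$\mathbb P(|Y_\iota(Q'')|>b)\le2\exp(-cK\sqrt{\log N}).$$

So almost surely, for large $N$, every candidate has $|Y_\iota(Q'')|\le b$.

For our sequence, $K(Q''-\mathrm{id})\to0$ weakly, because $K(Q'-Q'')$ is bounded in $L^2$ and supported on a set of measure at most $\tau$. Apply both parts of Lemma 4 with $\mu=2\log N/(3N)$. Since $\frac32(\mu^2/12)^{1/3}J=\mu K_c$, we obtain

$$Z_\iota(Q'')\ge\tfrac23(K_c-k)\log N-o(K\log N).\tag{10}$$

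*Step 4: Short cells.* Fix a candidate pair. Let $e=Q'-Q''$ and

$$\xi_j=\iota\big(\theta^{j\to\theta_j+e(\theta_j)}\big)-\iota(\theta).$$

At $\theta_j=w$, the quantity $\exp(-\xi_j)$ is the likelihood ratio $\pi_{w+e(w)}/\pi_w$ evaluated at the context. Hence

$$\sum_j\mathbb E\big(\exp(-\xi_j)-1\big)=0 .$$

Since $\iota$ is smooth,

$$\exp\big(\iota(Q''\theta)-\iota(Q'\theta)\big)=1+\sum_j\big(\exp(-\xi_j)-1\big)+O\Big(\sum_{j\ne l}|e(\theta_j)||\Delta'(\theta_l)|\Big).$$

The last term has mean $O(\|e\|_1\|\Delta'\|_1)=O(\sqrt\tau\,\|\Delta'\|^2)$. Independence of the neurons now gives

$$\mathbb E\exp\big(Z_\iota(Q'')-Z_\iota(Q')\big)\le\exp(CK\sqrt{\log N}).$$

Apply Markov's inequality, take a union bound over $s$ and the pairs counted in (9), and use Borel–Cantelli. Almost surely, for large $N$, every candidate satisfies

$$Z_\iota(Q')-Z_\iota(Q'')\ge-s\log(N/K)-b.\tag{11}$$

Finally, $\log(N/K)=(\frac23+o(1))\log N$ and $k+s\le K$. Combining (8), (10) and (11) proves the theorem. ∎

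*Proof of Theorem 1:* Only the lower bound remains. The function $\Phi_Q-\Phi$ is holomorphic and bounded on a complex neighborhood of $\Omega$, uniformly in $N$ and $Q$. Its tensor Legendre coefficients of total degree $n$ are therefore bounded by

$$C\min\{D_Q^{1/2},e^{-cn}\}\le CD_Q^{1/4}e^{-cn/2}.$$

Summing the series shows that $|\Phi_Q-\Phi|\le CD_Q^{1/4}$ on a smaller fixed neighborhood.

For a multi-index $\alpha\ne0$, the Taylor coefficient of $x^\alpha$ at the origin is $\sigma^{(|\alpha|)}(0)Z_{\theta^\alpha}(Q)/(N\alpha!)$. Cauchy's estimate and Assumption 3 give

$$|Z_{\theta^\alpha}(Q)|\le C^{|\alpha|}ND_Q^{1/4}.$$

Being analytic, $\iota$ is uniformly within $1/N$ of a polynomial of degree $O(\log N)$. The absolute values of the coefficients of this polynomial sum to at most $N^C$.

It follows that, for a large enough constant $A$, any sequence with $D_Q\le N^{-A}$ is faithful and has $Z_\iota(Q)=O(1)$. By Theorem 3 with $\rho=1-\eta$, almost surely such quantizers exist for only finitely many $N$. ∎

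We now return to the regime of [1], in which the network is very large relative to $K$. For $f\in L^2(X)$, call $F_f(\theta)=\mathbb E_X[f(X)\varphi(X,\theta)]$ a *readout*. Call $f$ *admissible* if $\mathbb Ef^2\le1$ and $m_{F_f}\ge0$ everywhere. Define

$$\Gamma=\frac1{24}\sup_{f\ \rm admissible}\Big(\int_0^1[\partial^2F_f]^{1/3}\Big)^3 .$$

*Theorem 4:* In place of Assumption 3, suppose that $\theta\mapsto\varphi(\cdot,\theta)\in L^2(X)$ is $C^3$, and that $\iota$ and all polynomials are readouts. Suppose also that $p$ is not symmetric. If $K\to\infty$ and $K=o(K_c)$, then

$$K^4D(K)\to\Gamma^2\in(0,\infty)\quad\text{in probability}.$$

*Proof:* The constant $\Gamma$ is finite by smoothness. It is positive because a positive multiple of $\iota$ is an admissible readout.

For the lower bound, note that $|Z_{F_f}(Q)|\le N\|f\|\sqrt{D_Q}$. Any sequence with $D_Q=O(K^{-4})$ is therefore faithful, and Lemma 3 applies. Fix an admissible $f$ and put $F=F_f+\epsilon\iota$, so that $m_F(w,a)\ge c\epsilon(w-a)^2$. Since $K\log N=o(N/K^2)$, Lemma 2 gives $Y_F(Q)=o(N\|\Delta\|^2)$. Lemma 4 with $\mu=J_F^3/(12K^3)$ yields

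$$(1+C\epsilon)\sqrt{D_Q}\ge\frac{Z_F(Q)}N\ge(1-o(1))\frac{J_F^3}{24K^2}.$$

Let $\epsilon\to0$ and let $f$ approach the supremum, each along a sequence.

For the upper bound, consider the set $\mathcal C\subset L^2(X)$ of vectors

$$v=-\frac1{12}\int\frac{\mathcal L\varphi}{\lambda^2}+\sum_lc_l\,m_\varphi(w_l,a_l).$$

Here $\lambda>0$ is smooth with $\int\lambda\le1$, the sum is finite, and $c_l\ge0$. This set is convex, because the constraint on $\lambda$ is convex in $\lambda^{-2}$.

Each $v\in\mathcal C$ is a limit of $K^2M_\varphi(Q)$. To see this, apply Lemma 1 with $K\int\lambda-O(1)$ cells and density proportional to $\lambda$. Then give level $a_l$ to an interval of length $c_l/K^2$ near $w_l$, choosing these intervals to be disjoint. This quantizer is deterministic, so its sampling error has mean square $O(1/(NK^2))=o(K^{-4})$. Thus $K^4D_Q\to\|v\|^2$ in probability.

By convex separation,

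$$\inf_{v\in\mathcal C}\|v\|=\sup_{\|f\|\le1}\ \inf_{v\in\mathcal C}\langle f,v\rangle .$$

The inner infimum is $-\infty$ unless $f$ is admissible. For admissible $f$ we have $[\partial F_f]=0$, and (1) gives $\mathcal LF_f=-\frac12[\partial^2F_f]$. By Hölder's inequality the inner infimum is then $\frac1{24}(\int[\partial^2F_f]^{1/3})^3$. Hence $\inf_{\mathcal C}\|v\|=\Gamma$. ∎

*Example 2:* Let $\varphi(x,\theta)=\cos(\theta\cdot x)+\sin(\theta\cdot x)$, and let $X$ have density proportional to $(1+|x|)^{-d-8}$ on $\mathbb R^d$. Then $\varphi$ is $C^3$ as a map into $L^2(X)$. Fourier inversion of a compactly supported extension shows that every smooth function on $\Omega$ is a readout, as Theorem 4 requires.

In our notation, the error term optimized in [1] is proportional to $\int[\partial\varphi]'/\lambda^2$. Every admissible $f$ is orthogonal to this term. The optimal constant is instead determined by the second derivatives that linearization discards.

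## V. Conclusion

A scalar quantizer shared by all weights of a wide network has a critical size, which is set by the dependence among the weights of a neuron. The threshold is attained by centroid cells with point density approaching a multiple of $I^{1/3}$, half as many narrow cells placed on atypical runs of weights, and a vanishing fraction of correcting cells.

The results assume a fixed number of weights per neuron and smooth activations, so they do not cover ReLU. The converse concerns shared interval quantizers and does not limit other forms of compression. For quantizers whose levels lie in their own cells, Theorem 1 and Proposition 1 identify the exponent $1/3$ but leave the exact threshold open.
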